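# Exact Attractors in an Associative Memory Model at Linear Load

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Hopfield's model with $n$ neurons, Hebbian weights and $m=\lfloor\alpha n\rfloor$ random binary patterns, where $\alpha>0$ is fixed. A state is $\beta$-stable if every neuron agrees with its input by a margin of at least $\beta n$. Komlós and Paturi (1988) based exact error correction on such states, and left their existence at linear load open. We prove that, with probability tending to 1:

- For every $\alpha>0$ there are exponentially many $\beta$-stable states, for some $\beta=\beta(\alpha)>0$. Each is recovered exactly from a small linear number of arbitrary errors, in $O(\log\log n)$ synchronous steps.
- Exponentially many such states lie in every Hamming ball around a stored pattern that is bounded by an energy barrier of order $n^2$. For $\alpha\le0.055$ this applies to all stored patterns at once.
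- For every $\varepsilon>0$, at the price of a smaller $\beta$, they can be found within $\varepsilon n^2$ of the lowest energy in the ball.

The proof gives existence only, and its constants are small.

**Keywords**—Neural networks, Associative memory, Worst case errors, Domain of attraction, Spin-glass model, Gapped states.

## 1. INTRODUCTION

An attractor network is meant to hold information in states to which it returns after a disturbance. In the strongest form of this property, an adversary may change a fixed fraction of the neurons, and the network restores every one of them.

For the model of Hopfield (1982), Komlós and Paturi (1988) proved that the stored patterns have this property when there are fewer than $n/(4\log n)$ of them. The case of most interest, however, is a number of patterns proportional to $n$. The patterns are then no longer stable, and for small loads one knows only that the network settles close to them. A fixed fraction of the neurons receive inputs near their thresholds, and a small disturbance may change these neurons for good. It is not clear that such a network has any state with the strong property, whether near a pattern or elsewhere.

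We show that it has exponentially many, at every load, and that they occur near the bottom of every energy well around a stored pattern. The proof first finds a family of nearly stable states whose entropy is much larger than their number of weak neurons. It then spends a small part of this entropy to remove all the weak neurons.

## 2. THE MODEL

The *fundamental memories* $v^1,\dots,v^m$ are independent and uniform in $\{-1,1\}^n$. Throughout, $m=\lfloor\alpha n\rfloor$ with $\alpha$ fixed. The weight matrix $W$ has zero diagonal, and $w_{ij}=\sum_t v_i^tv_j^t$ for $i\ne j$.

Updating neuron $i$ in state $x$ replaces $x_i$ by the sign of $(Wx)_i$, where the sign of $0$ is $+1$. A synchronous step updates all neurons. In the asynchronous mode they are updated one at a time, in any order that visits each of them infinitely often. A state is *stable* if no update changes it. Asynchronous updates never increase the energy $\mathcal E(x)=-\frac12x^TWx$, and they always end in a stable state.

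The *margin* of neuron $i$ is $q_i(x)=x_i(Wx)_i/n$. The state $x$ is *$\beta$-stable* if $q_i(x)\ge\beta$ for all $i$.

By a *ball* we mean a set $B=\{x:d(x,v)\le R\}$, where $d$ is Hamming distance, $v$ is a fundamental memory, and $R\in\{1,\dots,n,\infty\}$. The ball is a *$\gamma$-well* if every state at distance exactly $R$ from $v$ has energy at least $\min_B\mathcal E+\gamma n^2$. The whole cube ($R=\infty$) is always a $\gamma$-well.

### Notations

We write $(a,b)$ for the scalar product, $|a|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. $W_I$ is the principal submatrix on $I$, and $x^I$ is $x$ with the neurons of $I$ flipped.

Let $u^i=(v_i^1,\dots,v_i^m)$. Define the *overlap vector* and the *depth* of a state by
$$\mu(x)=\frac1n\sum_i x_iu^i,\qquad H(x)=\frac n2|\mu(x)|^2=\frac m2-\frac{\mathcal E(x)}n .$$
Then $q_i(x)=x_i(u^i,\mu(x))-m/n$, and
$$H(x^I)-H(x)=-2\sum_{i\in I}q_i(x)+\frac2n\,x_I^TW_Ix_I.\tag{1}$$
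For a ball $B$, put $H_B=\max_BH$ and $A_\delta=\{x\in B:H(x)\ge H_B-\delta n\}$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\alpha$ and $\gamma$. The parameter $\delta$ is small in terms of these, $L=\log(1/\delta)$, and $n$ is large in terms of all fixed parameters.

## 3. PREVIOUS RESULTS

### 3.1. Stable States and Energy Barriers

McEliece, Posner, Rodemich, and Venkatesh (1987) showed that the capacity for exact stability of the memories has order $n/\log n$. Gayrard (2025) constructs stable mixtures of finitely many memories, again for $m=O(n/\log n)$.

At linear load we have the following theorem of Newman (1988). For $\alpha\le0.055$ there are $\rho<1/2$ and $\gamma>0$ such that, with probability $1-o(1)$, for every memory $v$, all states at distance $\lfloor\rho n\rfloor$ from $v$ have energy at least $\mathcal E(v)+\gamma n^2$. These balls are therefore $\gamma$-wells.

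Gardner (1986) and Feng, Shcherbina, and Tirozzi (2001) studied stable states near a memory through first moments, which can exclude such states but cannot produce them. The free energy is the subject of recent work by Ali et al. (2026) and, for Gaussian patterns, by Camilli, Contucci, and Mingione (2026). We use no free energy formula.

### 3.2. Worst Case Errors

Komlós and Paturi (1988, Theorems 3 and 4) proved the following for a small absolute $\rho>0$ and all sufficiently small $\alpha$. With probability $1-o(1)$, the ball of radius $\lfloor\rho n\rfloor$ around each memory is a $\gamma$-well for a fixed $\gamma>0$. Moreover, all stable states in it lie within distance $e^{-1/(4\alpha)}n$ of the memory.

In their Section 6 they introduced $\beta$-stable vectors and extended their convergence theorems to them. They noted that they could not prove such vectors to exist when $m=\alpha n$. They used instead a weaker notion, which allows a linear number of exceptional neurons and does not give exact recovery.

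Networks with exponentially many robust states can be built from specially designed connections; see Chaudhuri and Fiete (2017). Our concern is the unmodified Hebbian network.

### 3.3. Margins in Spin Glasses

In spin glass theory, $\beta$-stable states are called *gapped*. Their existence for random graph bisections and for the Sherrington–Kirkpatrick model without external field was studied by Minzer, Sah, and Sawhney (2024) and by Dandi, Gamarnik, and Zdeborová (2023), using second moment computations. Huang and Sellke (2025) proved that low degree algorithms cannot find them in the latter model.

Those computations rely on two typical solutions being nearly orthogonal. Near a memory all states are strongly correlated, so we take a different route. It borrows the following ideas.

- Lemma 3 is a rigorous form of the pseudogap argument of Palmer and Pond (1979).
- Lemmas 5 and 6 are guided by the cavity picture of Thouless, Anderson, and Palmer (1977).
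- The existence of many separated states of nearly optimal energy is known for Gaussian spin glasses (Chatterjee, 2014; Ding, Eldan, and Zhai, 2015; Chen, Handschy, and Lerman, 2018).
- The penalized maximization in the proof of the Main Lemma is the device of Ekeland (1974).
- Lemma 2 follows estimates for adding one constraint to a perceptron (Talagrand, 1999), in particular the block-by-block argument of Nakajima and Sun (2023).

We prove each of these in the form needed here.

## 4. PRESENT WORK

### 4.1. Summary

Near the bottom of a well we find $e^{c\delta n}$ separated states, each with at most $\delta^{1.35}n$ weak neurons. We match each weak neuron with a strong one.

Conditioning on the signed sum of the vectors $u^i$ in each pair fixes the energy of these states, the margins of all unmatched neurons, and the sum of the two margins in each pair. The differences of the margins remain random. Because the family is large, many of its members have nearly equal margins in at least half of the pairs, and these pairs no longer contain a weak neuron. Repeating this removes every weak neuron. The total loss of entropy is much smaller than $\delta n$.

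### 4.2. Results

**Main Lemma (Nearly Stable States).** *Given $\alpha,\gamma>0$, there are $c,\tau_1>0$ with the following property. Fix a sufficiently small $\delta>0$ and put $\beta=\delta^{9/10}$. With probability $1-o(1)$, for every $\gamma$-well, the set $A_\delta$ contains at least $e^{c\delta n}$ states such that:*

1. *their overlap vectors are at mutual distances at least $\frac12\delta^{1/50}$;*
2. *in each state, all margins are at least $-\beta$, fewer than $\beta^{3/2}n$ are at most $\beta$, and at least $n/2$ exceed $\tau_1$.*

Removing the weak neurons gives our main result.

**Theorem 1 (Existence of $\beta$-Stable Vectors).** *For all $\alpha,\gamma,\varepsilon>0$ there are $\beta,b>0$ such that, with probability $1-o(1)$, every $\gamma$-well $B$ contains at least $e^{bn}$ $\beta$-stable vectors of energy at most $\min_B\mathcal E+\varepsilon n^2$.*

The next theorem adapts the argument of Komlós and Paturi. It requires no relation between $\alpha$ and $\beta$.

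**Theorem 2 (Domain of Attraction).** *For all $\alpha,\beta>0$ there is $\rho_0>0$ such that the following holds with probability $1-o(1)$. If $x$ is any $\beta$-stable vector and $d(x,y)\le\rho_0n$, then the system started at $y$ reaches $x$ in $O(\log\log n)$ synchronous steps. It also reaches $x$ in every asynchronous order.*

Call a state with these two convergence properties an *exact attractor of radius $\rho_0$*.

**Theorem 3 (Every Load).** *For every $\alpha>0$ there are $\beta,b,\rho_0>0$ such that, with probability $1-o(1)$, the network has at least $e^{bn}$ $\beta$-stable exact attractors of radius $\rho_0$.*

**Theorem 4 (Every Memory).** *For $0<\alpha\le0.055$ there are $\beta,b,\rho_0>0$ and $\rho<1/2$ such that, with probability $1-o(1)$, every fundamental memory has at least $e^{bn}$ $\beta$-stable exact attractors of radius $\rho_0$ within distance $\rho n$. For sufficiently small $\alpha$ one can take $\rho=e^{-1/(4\alpha)}$.*

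Thus the neighborhood of a single memory contains an error-correcting code of positive rate, which the network itself decodes. We do not claim that the memory lies in the domain of one of these attractors, or that they can be found efficiently.

## 5. PROOFS

### 5.1. Large Deviation Theorems

We use four standard facts, in which the constants are absolute. See Talagrand (2014) for the first two and Vershynin (2018) for the others. Here $g$ is a vector of independent uniform signs.

**Fact 1.** If $f$ is convex and $K$-Lipschitz, then $P(|f(g)-Ef(g)|>y)\le Ce^{-cy^2/K^2}$.

**Fact 2 (Sudakov minoration).** Let $V$ consist of $N$ points at mutual distances at least $\ell$. For a standard Gaussian vector $G$, we have $E\max_{a\in V}(G,a)\ge c\ell\sqrt{\log N}$. If all coordinates of the points have modulus at most $h$, then
$$E\max_{a\in V}(g,a)\ge c\min\{\ell\sqrt{\log N},\ \ell^2/h\}.$$

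**Fact 3 (Dudley's bound).** Suppose $Y(a)-Y(a')$ has subgaussian norm at most $K|a-a'|$ for $a,a'$ in a finite set $V$. Let $N(V,\ell)$ be the largest size of an $\ell$-separated subset. With probability at least $1-2e^{-y^2}$,
$$\max_{a,a'}|Y(a)-Y(a')|\le CK\Big(\int_0^\infty\sqrt{\log N(V,\ell)}\,d\ell+y\operatorname{diam}V\Big).$$

**Fact 4.** For fixed $I$, with probability at least $1-2e^{-y^2}$, we have $\|W_I\|\le m\max\{z,z^2\}$, where $z=C(\sqrt{|I|}+y)/\sqrt m$.

**Lemma 1.** *Fix an integer $r$. With probability $1-o(1)$:*

*(a) $\|W_I\|\le C\sqrt{n|I|\log(en/|I|)}$ for every nonempty $I$.*

*(b) $\sum_{i,j\in I}w_{ij}^2\ge|I|(|I|-1)m-|I|n^{15/8}$ for every $I$.*

*(c) Any $r+1$ of the vectors $u^i$, multiplied by any signs, all agree in at most $2^{1-r}m$ coordinates.*

*Proof.* For (a), use Fact 4 with $y^2=3|I|\log(en/|I|)$ and sum over $I$.

For (b), let $Z$ have zero diagonal and entries $w_{ij}^2-m=2\sum_{s<t}u^i_su^i_tu^j_su^j_t$ elsewhere. In $E\operatorname{tr}Z^4$, a cycle on four distinct indices contributes $16\binom m2$. Each of the $O(n^3)$ other terms is $O(m^4)$. So $E\operatorname{tr}Z^4=O(n^7)$, and $\|Z\|\le n^{15/8}$ with probability $1-o(1)$.

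Part (c) follows from Chernoff's bound and a union over polynomially many choices. ∎

We work on this event, except when computing probabilities. By (a), the matrix with rows $u^i$ has norm at most $C\sqrt n$. Hence
$$|\mu(x)|\le C_0,\qquad|\mu(x)-\mu(y)|\le C\sqrt{d(x,y)/n},\qquad|H(x)-H(y)|\le C\sqrt{n\,d(x,y)}.\tag{2}$$
The last bound gives a constant $\kappa>0$ such that, in every $\gamma$-well,
$$d(x,v)\le R-\kappa n\quad\text{for all }x\in A_{\gamma/2}.\tag{3}$$

The next lemma says that a random slab retains part of any large separated set.

**Lemma 2.** *Fix $C_0,w>0$. There is $C=C(C_0,w)$ such that the following holds for fixed $\ell\in(0,1)$ and large $n$. Let $\log(e/\ell)\le M\le\log^2n$ and $\Phi=CM^2/\ell^4$. Let $V$ be a finite set of at least $e^\Phi$ vectors of norm at most $C_0$, such that distinct $a,a'\in V$ satisfy*
$$|a-a'|\ge\ell,\qquad\max_t|a_t-a'_t|\le2n^{-2/5}.$$
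*With probability at least $1-e^{-M}$, at least $e^{-\Phi}|V|$ of them satisfy $|(g,a)|\le w$.*

*Proof.* Put $\theta=C_2M/\ell^2$, $N=\lceil e^\theta\rceil$ and $J=\lceil(1+9C_0^2/w^2)\theta\rceil$, where $C_2$ is a large constant. We show that any $(8N)^J$ of the vectors include one in the slab, with probability at least $1-e^{-M}/2$. The lemma then follows by splitting $V$ into such sets and applying Markov's inequality to the number that fail.

Fix such a set and one member $a^0$. Let $Z$ be the set of coordinates with $|a^0_t|>n^{-1/5}$, so that $|Z|\le C_0^2n^{2/5}$. Expose $g$ on $Z$. The resulting partial sums of $(g,a)$ differ from that of $a^0$ by at most $2C_0^2$. By Hoeffding's inequality they all have modulus at most $C\sqrt M$, except with probability $e^{-M}/4$.

Outside $Z$, all coordinates have modulus at most $2n^{-1/5}$, and all squared distances are at least $\ell^2-o(1)$. Split these coordinates into $J$ blocks so that, in each block, squared norms are at most $2C_0^2/J$ and squared distances are at least $\ell^2/(4J)$. A random partition does this. Indeed, each requirement fails with probability at most $\exp(-c\ell^2n^{2/5}/J)$, and there are only $\exp(O(\log^4n))$ requirements.

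Consider one block and a group of $N$ of the vectors. By Facts 1 and 2, some member has a block sum of prescribed sign and of modulus at least $c\ell\sqrt{\theta/J}\ge c'\ell$. By Hoeffding's inequality, all members have block sums of modulus at most $3C_0\sqrt{\theta/J}\le w$. The probability $p$ that either assertion fails is at most $Ce^{-c\ell^2\theta}$. Since $M\ge\log(e/\ell)$, a large $C_2$ gives $2Jp\le e^{-M}/4$.

Expose the blocks in turn. Before each block, take half of the surviving vectors whose partial sums have a common sign, and split them into groups of $N$. Prescribe the opposite sign. With conditional probability at least $1-2p$, at least half of the groups supply a member as above. We can therefore keep a fraction $1/(8N)$ of the survivors at each step.

For a survivor, a partial sum of modulus $S$ is replaced by one of modulus at most $\max\{S-c'\ell,w\}$. For large $C_2$ we have $Jc'\ell\ge C\sqrt M$, so the last survivor lies in the slab. ∎

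### 5.2. Proof of the Main Lemma

We first show that a state which cannot be much improved has few weak neurons.

**Lemma 3.** *There is $\tau_1\in(0,1/2)$ such that the following holds for each fixed $\tau\in(0,\tau_1]$ and large $n$. If $H(y^I)\le H(y)+2\tau|I|$ whenever $|I|\le\kappa n$, then all margins of $y$ are at least $-\tau$, and fewer than $\tau^{3/2}n$ are at most $\tau$.*

*Proof.* The first assertion is (1) for a single neuron. Suppose that $I$ consists of $k=\lceil\tau^{3/2}n\rceil\le\kappa n$ neurons with margins at most $\tau$. Let $S=(w_{ij}y_iy_j/n)_{i,j\in I}$. By (1),
$$z^TSz\le2\tau k\tag{4}$$
for $z\in\{0,1\}^I$. As $S$ has zero diagonal, (4) extends to $[0,1]^I$.

Write $\Lambda=\log(1/\tau)$. Lemma 1 gives $\|S\|\le C\tau^{3/4}\Lambda^{1/2}$, and the rows $S_i$ satisfy $\sum_i|S_i|^2\ge ck\tau^{3/2}$. Since $|S_i|\le\|S\|$, we get $\sum_i|S_i|\ge ck\tau^{3/4}\Lambda^{-1/2}$.

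Let $\xi\in\{0,1\}^I$ have independent entries of mean $p=\Lambda^{-3}$. Put $Y=S\xi$, let $\xi'$ be the indicator of $\{i:Y_i>0\}$, and take $z=(\xi+p\xi')/2$. Then
$$4Ez^TSz\ge2p\sum_iEY_i^+-2p^2k\|S\|\ge p\sum_iE|Y_i-EY_i|-4p^2k\|S\|.$$
By Lemma 1(a), the entries of $S$ are uniformly $o(1)$. The central limit theorem gives $E|Y_i-EY_i|\ge c\sqrt p\,|S_i|-o(1)$, uniformly in $i$. Therefore
$$4Ez^TSz\ge k\tau^{3/4}(c\Lambda^{-5}-C\Lambda^{-11/2})-o(k).$$
This contradicts (4) if $\tau_1$ is small. ∎

A new, independent neuron is more likely to be weak. Let $\varphi_\tau(z)=\max\{\tau-|z|,0\}$, and let $u$ be uniform in $\{-1,1\}^m$.

**Lemma 4.** *There is $c_1>0$ such that, for fixed $\tau\in(0,1]$, with probability $1-o(1)$, every maximizer $x^*$ of $H$ on any ball satisfies $E_u\varphi_\tau((u,\mu(x^*)))\ge c_1\tau^2$.*

*Proof.* Divide the memories other than the center into blocks $P$ of size $\lfloor\sqrt n\rfloor$, discarding a remainder. Let $y$ maximize $\sum_{t\notin P}\mu_t(y)^2$ on the ball, with ties broken by a fixed rule. Then $y$ is independent of the memories in $P$. Except with probability $e^{-c\sqrt n}$, we have $\sum_{t\in P}\mu_t(y)^2\ge|P|/(2n)$. Comparing the two maximizations gives the same inequality for $x^*$. Take a union over all balls and blocks.

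By (2), only $O(n^{1/4})$ blocks contain a coordinate of $\mu(x^*)$ of modulus above $n^{-1/8}$. The other blocks contribute to $(u,\mu(x^*))$ an asymptotically normal variable with variance between $\alpha/4$ and $C_0^2$. The remaining contribution is independent of it, and has modulus at most $2C_0$ with probability at least $3/4$. Thus $|(u,\mu(x^*))|\le\tau/2$ with probability at least $c\tau$. ∎

Lemmas 3 and 4 can both hold only if the maximizer is selected from a large set. For a set $A$ of states, put $s(A,\ell)=n^{-1}\log N(\mu(A),\ell)$, with value zero if $A$ is empty.

We shall delete a set $K$ of $k\le\kappa n$ neurons. Let $B_K$ be the set of states $x'$ of the remaining neurons within distance $R-k$ of the restriction of $v$. Put
$$\mu_K(x')=\frac1n\sum_{i\notin K}x'_iu^i,\qquad H_K=\frac n2|\mu_K|^2,$$
$$V_K(h)=\{\mu_K(x'):x'\in B_K,\ H_K(x')\ge\max_{B_K}H_K-h\}.$$
The set $V_K(h)$ is independent of $(u^i)_{i\in K}$. On the event of Lemma 1 its points have norm at most $C_0$.

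For signs $\sigma$ on $K$, let $z_\sigma=\sum_{i\in K}\sigma_iu^i$. Then
$$H(x',\pm\sigma)=H_K(x')\pm(z_\sigma,\mu_K(x'))+\frac{|z_\sigma|^2}{2n}.\tag{5}$$
For $x'\in B_K$, both values in (5) are at most $H_B$. By (3), the restriction of any state in $A_\delta$ belongs to $B_K$.

**Lemma 5.** *With probability $1-o(1)$, every $\gamma$-well satisfies*
$$\int_0^\infty\sqrt{s(A_\delta,\ell)}\,d\ell\ge c\sqrt\delta.$$

*Proof.* Fix a constant $\tau\le\tau_1$ with $\sqrt\tau<c_1/10$, and write $\varphi=\varphi_\tau$. Divide the neurons into fixed blocks $K$ of size $k=\lfloor c_2\delta n\rfloor$, discarding a remainder.

Let $x^*$ maximize $H$ on the well, and let $x'$ be its restriction outside $K$. We have
$$H_B-H_K(x')\le\sum_{i\in K}|(u^i,\mu(x^*))|.$$
The sum over all neurons is at most $Cn$. So the right side is at most $C_1k$ for at least half of the blocks, which we call good. Choose $c_2=1/(2C_1)$.

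For a good block, (5) shows that $V=V_K(C_1k)$ contains $\mu_K(x')$. It also shows, for any fixed $\sigma$, that each state defining a point of $V$ has an extension by $\sigma$ or $-\sigma$ in $A_\delta$. Hence $N(V,\ell)\le2e^{ns(A_\delta,\ell)}$.

For each block, condition on the neurons outside it and consider
$$Y(a)=\sum_{i\in K}\big[\varphi((u^i,a))-E_u\varphi((u,a))\big],\qquad a\in V.$$
Its increments have subgaussian norm at most $C\sqrt k\,|a-a'|$. Apply Fact 3 with $y$ a small constant times $\sqrt k$, and Hoeffding's inequality at one point of $V$. The failure probabilities are exponentially small, so these bounds hold for all balls and blocks.

Suppose the asserted inequality fails with a sufficiently small $c$. Then $\max_V|Y|\le c_1\tau^2k/2$ for every good block. Lemma 1(a) gives
$$|\mu_K(x')-\mu(x^*)|\le C\sqrt\delta,\qquad\sum_{i\in K}|q_i(x^*)-x_i^*(u^i,\mu_K(x'))|\le\frac{k\|W_K\|}n\le Ck\sqrt{\delta L}.$$
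Since $\varphi$ is even and 1-Lipschitz, Lemma 4 yields $\sum_{i\in K}\varphi(q_i(x^*))\ge c_1\tau^2k/3$ for small $\delta$.

Summing over the good blocks, we find at least $c_1\tau n/7$ margins below $\tau$. By (3), Lemma 3 applies to $x^*$ and allows fewer than $\tau^{3/2}n$. This is a contradiction. ∎

We next show that very small distances cannot account for this integral. Put
$$T=\delta^{1/100},\qquad\lambda=T^2,\qquad k=\lceil\delta n/T\rceil.$$
Let $A'$ consist of the states in $A_\delta$ having at least $k$ margins at most $T$.

**Lemma 6.** *With probability $1-o(1)$, for every $\gamma$-well and all $\ell\in[\delta,1]$,*
$$s(A',\ell)\le CL^3\Big(\frac{\delta T}{\ell^2}+\frac\delta T\Big).$$

*Proof.* It suffices to treat $\ell=2^j\delta$. Assign to each $x\in A'$ a set $K$ of $k$ such neurons, and put $\sigma=x_K$. There are at most $e^{CkL}$ pairs $(K,\sigma)$. For the restriction $x'$ of $x$,
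$$(z_\sigma,\mu_K(x'))=\sum_{i\in K}q_i(x)-\frac{\sigma^TW_K\sigma}n\le kT+Ck\sqrt{\delta L/T}\le3\delta n.$$
By (5), $H_K(x')+|z_\sigma|^2/(2n)\ge H_B-4\delta n$. Thus $\mu_K(x')$ lies in $V=V_K(4\delta n)$. Using both signs in (5), we also get
$$|(z_\sigma,a)|\le8\delta n\quad\text{for all }a\in V.\tag{6}$$

Let $s_0=L^3(\delta T/\ell^2+\delta/T)$. Fix the ball and $(K,\sigma)$, and condition on the neurons outside $K$. Suppose that the points of $V$ have norm at most $C_0$ and that $N(V,\ell)\ge e^{s_0n}$. We show that (6) is then very unlikely.

Start with a largest $\ell$-separated subset and pass successively to maximal $2\ell,4\ell,\dots$-separated subsets. After $CL$ steps one point remains, so some step reduces the size by a factor of at least $e^{cs_0n/L}$. This gives $\ell'\ge\ell$ and an $\ell'$-separated set $V'\subset V$ of diameter at most $4\ell'$, with $\log|V'|\ge cs_0n/L$.

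Put $F=\max_{a,a'\in V'}(z_\sigma,a-a')$. The independent coordinates of $z_\sigma/\sqrt k$ can be coupled to standard normals with mean square error $o(1)$ each. Since $\log|V'|$ has order $n$, Fact 2 gives
$$EF\ge c\ell'\sqrt{k\log|V'|}-o(\ell'\sqrt{km})\ge c'\ell'\sqrt{k\log|V'|}\ge c''L\delta n.$$
As a function of the $km$ random signs, $F$ is convex and $4\ell'\sqrt k$-Lipschitz. Inequality (6) requires $F\le16\delta n\le EF/2$. By Fact 1 this has probability at most $Ce^{-cs_0n/L}\le Ce^{-c'kL^2}$.

We may therefore take a union over all balls, scales and pairs $(K,\sigma)$. Every pair that was assigned to a state has $N(V,\ell)<e^{s_0n}$. The states assigned to it have overlap vectors in $V+z_\sigma/n$. Hence $s(A',\ell)\le s_0+CkL/n$. ∎

*Proof of Main Lemma.* Let $x,y\in A_\delta\setminus A'$ differ on a set $I$ with $|I|=\rho n\ge4k$. For at least half of the $i\in I$, both margins exceed $T$. For every $i\in I$,
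$$q_i(x)+q_i(y)=\frac2nx_i(W_Ix_I)_i=x_i(u^i,\mu(x)-\mu(y))-\frac{2m}n.$$
The first equality gives $T\le2\|W_I\|/n\le C\sqrt{\rho L}$. The second shows that $|(u^i,\mu(x)-\mu(y))|\ge2m/n$ for at least $\rho n/2$ neurons. Therefore
$$|\mu(x)-\mu(y)|^2\ge c\rho\ge cT^2/L>\lambda^2.$$

A Hamming ball of radius $4k$ has at most $e^{CkL}$ points, so $|A_\delta\setminus A'|\le\exp(ns(A_\delta,\lambda)+CkL)$. With Lemma 6, this gives, for $\delta\le\ell\le\lambda$,
$$s(A_\delta,\ell)\le s(A_\delta,\lambda)+CL^3(\delta T/\ell^2+\delta/T).$$
For $\ell<\delta$ we use $s\le\log2$. For $\ell>\lambda$ we use monotonicity, and $s=0$ when $\ell>2C_0$. Lemma 5 now yields
$$c\sqrt\delta\le C\sqrt{s(A_\delta,\lambda)}+CL^{5/2}\sqrt{\delta T}+CL^{3/2}\lambda\sqrt{\delta/T}+\delta.$$
The last three terms are $o(\sqrt\delta)$ as $\delta\to0$. So $A_\delta$ contains $e^{c\delta n}$ states with $\lambda$-separated overlap vectors.

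For each such $x$, choose $y\in B$ maximizing $H(y)-2\beta\,d(x,y)$. Then $y\in A_\delta$ and $d(x,y)\le\delta n/(2\beta)$. By (2), $|\mu(y)-\mu(x)|\le C\delta^{1/20}\le\lambda/4$, which proves assertion 1 for the states $y$.

By (3) and maximality, $H(y^I)\le H(y)+2\beta|I|$ whenever $|I|\le\kappa n$. Assertion 2 is Lemma 3 with $\tau=\beta$ and with $\tau=\tau_1$. ∎

### 5.3. Proofs of the Theorems

From now on $\ell=\delta^{1/40}$ and $k_0=\lceil\delta^{27/20}n\rceil$.

A *frame of size $k$* consists of two disjoint sets of neurons $i_1<\dots<i_k$ and $i'_1<\dots<i'_k$, together with signs $\sigma$ on their union. There are at most $4^k(en/k)^{2k}$ such frames. Put
$$p^j=\tfrac12(\sigma_{i_j}u^{i_j}+\sigma_{i'_j}u^{i'_j}),\qquad g^j=\tfrac12(\sigma_{i_j}u^{i_j}-\sigma_{i'_j}u^{i'_j}),\qquad D_j=\{t:p^j_t=0\}.$$

Fix a ball $B$ and an integer $h\in[0,nm]$. A family of states is *admissible* for the frame if:

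1. Every member $x$ agrees with $\sigma$, lies in $B$, and has $H(x)\ge h$ and $|\mu(x)|\le C_0$.
2. Every member has $q_i\ge\beta$ outside the frame, and $q_{i_j}+q_{i'_j}\ge\tau_1/2$ for all $j$.
3. The overlap vectors of two distinct members differ by at most $2n^{-2/5}$ in each coordinate. Their restrictions to each $D_j$ are at distance at least $\ell$.

A family admissible for the empty frame consists of $\beta$-stable vectors.

**Lemma 7.** *With probability $1-o(1)$, for every $\gamma$-well and $h=\lfloor H_B-\delta n\rfloor$, some frame of size $k_0$ has an admissible family of size at least $e^{c\delta n/L}$.*

*Proof.* Let $r=\lceil3\log_2(1/\delta)\rceil$. For each state supplied by the Main Lemma, record:

- the $k_0$ neurons with smallest margins;
- $rk_0$ other neurons with margins above $\tau_1$, called candidates;
- its signs on all these neurons;
- its overlap vector, with each coordinate rounded toward zero to a multiple of $n^{-2/5}$.

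The rounded vector has $O(n^{4/5})$ nonzero coordinates. There are thus at most $\exp(Crk_0L+o(n))$ records. Some family $\mathcal G$ of size $e^{sn}$, with $s\ge c\delta$, has a common record.

List the first set as $i_1<\dots<i_{k_0}$, and divide the candidates into $k_0$ consecutive groups of $r$. We shall choose $i'_j$ from the $j$th group. The $r$ choices give sets $D_{j,1},\dots,D_{j,r}$, which by Lemma 1(c) cover all but $2\delta^3m$ coordinates.

Call $x\in\mathcal G$ *crowded for $(j,a)$* if more than $e^{-sn/(2r)}|\mathcal G|$ members have overlap vectors at distance less than $\ell$ from $\mu(x)$ on $D_{j,a}$. The restrictions of the crowded overlap vectors are covered by $e^{sn/(2r)}$ Euclidean balls of radius $2\ell$.

Fix $j$. Use these coverings for $a=1,\dots,r$, and an $\ell$-net on the uncovered coordinates. The states crowded for every $a$ then fall into at most
$$e^{sn/2}(C/\ell)^{2\delta^3m}\le e^{3sn/4}$$
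classes. In each class the overlap vectors have diameter at most $4\ell\sqrt{r+1}<\lambda/2$, so a class has at most one member.

Consequently, at least half of the members have, for every $j$, a choice $a_j$ for which they are not crowded. At least $\frac12r^{-k_0}|\mathcal G|$ of them share the sequence $(a_j)$, which defines our frame. Each of these is at distance less than $\ell$, on some $D_j$, from at most $k_0e^{-sn/(2r)}|\mathcal G|$ members. A greedy selection leaves at least
$$\frac{r^{-k_0}e^{sn/(2r)}}{2k_0}\ge e^{c\delta n/L}$$
states satisfying condition 3. Conditions 1 and 2 follow from the Main Lemma, since $\tau_1-\beta\ge\tau_1/2$. ∎

**Lemma 8 (Halving).** *Let $\Phi_k=C\ell^{-4}\log^2(en/k)$, with $C$ large enough. With probability $1-o(1)$, the following holds for all $B$, $h$ and $1\le k\le k_0$. If a frame of size $k$ has an admissible family of size $F\ge e^{k\Phi_k}$, then some frame of size at most $k/2$ has one of size at least $Fe^{-k\Phi_k}$.*

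*Proof.* Fix the index of the center, the radius, $h$ and the frame. Condition on all $u^i$ outside the frame and on $p^1,\dots,p^k$. The vectors $g^j$ are then independent. Each consists of uniform independent signs on $D_j$ and zeros elsewhere.

For a state agreeing with $\sigma$,
$$n\mu(x)=\sum_{i\text{ outside the frame}}x_iu^i+2\sum_jp^j .$$
So the conditioning determines $\mu(x)$. It therefore determines $H(x)$, the distance from $x$ to each memory, the margins outside the frame, and the sums $q_{i_j}+q_{i'_j}=2(p^j,\mu(x))-2m/n$. Hence it determines which families are admissible.

Select a largest admissible family by a fixed rule. We may assume that it has at least $e^{k\Phi_k}$ members. Since $q_{i_j}-q_{i'_j}=2(g^j,\mu(x))$, the inequality
$$|(g^j,\mu(x))|\le\tau_1/8\tag{7}$$
makes both margins in the $j$th pair at least $\tau_1/8\ge\beta$.

Expose $g^1,\dots,g^k$ in turn. If at least a fraction $e^{-\Phi_k}$ of the current family satisfies (7), keep only those members. Otherwise keep the whole current family and mark the pair.

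Apply Lemma 2 to the restrictions to $D_j$, with $w=\tau_1/8$ and $M=40\log(en/k)$. Given the past, a pair is marked with probability at most $e^{-M}$. So more than $k/2$ pairs are marked with probability at most $2^k(en/k)^{-20k}$. If this does not happen, the marked pairs form the required frame, and the remaining family is admissible for it.

There are $O(n^4)$ choices of center, radius and $h$. The total failure probability is at most
$$Cn^4\sum_{k=1}^{k_0}8^k(en/k)^{-18k}=o(1).\qquad∎$$

*Proof of Theorem 1.* Start from Lemma 7 and apply Lemma 8 until the frame is empty. The function $k\log^2(en/k)$ is increasing on $[1,k_0]$, and the size of the frame is at least halved each time. The total loss in the logarithm of the family size is therefore at most
$$Ck_0L^2\ell^{-4}\le C\delta^{5/4}L^2n.$$
For small $\delta$ this is less than half of the initial value $c\delta n/L$. In particular, the size hypothesis of Lemma 8 holds at every step.

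We end with at least $e^{c\delta n/(2L)}$ states in $B$ that are $\delta^{9/10}$-stable and have depth at least $H_B-\delta n-1$. Taking also $\delta<\varepsilon/2$ proves the theorem. ∎

*Proof of Theorem 2.* We use only Lemma 1(a). Let $x$ be $\beta$-stable and let $y=x^I$, with $|I|=\rho n\ge1$. Put $J=\{i:x_i(Wy)_i\le0\}$. For $i\in J$ we have $2x_i\sum_{j\in I}w_{ij}x_j\ge\beta n$. Thus any $J'\subset J$ with $|J'|\le|I|$ satisfies
$$\beta n|J'|\le2\|W_{I\cup J'}\|\sqrt{|I||J'|},\qquad\text{so}\qquad|J'|\le C\beta^{-2}\rho\log(e/\rho)\,|I|.$$
Choose $\rho_1=\rho_1(\alpha,\beta)<1$ so that the factor before $|I|$ is at most $\sqrt\rho$ for $\rho\le\rho_1$. Then $|J'|=|I|$ is impossible, and we may take $J'=J$. This gives $|J|\le\rho^{3/2}n$.

The errors after one synchronous step lie in $J$, so none remain after $O(\log\log n)$ steps. In particular, $x$ is the only stable state within distance $\rho_1n$ of $x$.

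After decreasing $\rho_1$, identity (1) gives $H(y)\le H(x)-\beta\,d(x,y)$ in this neighborhood. By (2), a state within distance $\rho_0n$ has depth at least $H(x)-C\sqrt{\rho_0}\,n$. Choose $\rho_0<\rho_1$ with $C\sqrt{\rho_0}<\beta\rho_1/2$. Depth never decreases along an asynchronous trajectory, so the trajectory cannot reach distance $\lfloor\rho_1n\rfloor$ from $x$. It ends in a stable state, which must be $x$. ∎

*Proof of Theorem 3.* Apply Theorem 1 to the whole cube, and then Theorem 2. ∎

*Proof of Theorem 4.* Apply Theorems 1 and 2 to Newman's wells from Section 3.1. For small $\alpha$, use instead the wells from Section 3.2, whose stable states all lie within distance $e^{-1/(4\alpha)}n$ of their centers. ∎

*Remark.* The number $0.055$ enters only through Newman's theorem. Theorem 4 extends to every load at which the memories are shown to lie in wells of radius $\rho n$ with $\rho<1/2$. The largest possible $\beta$ and $\rho_0$ remain undetermined.
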